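\documentclass[aps,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\prf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{End of the fractal transient in the Barab\'asi model on the triangular lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the growth exponents of the Barab\'asi model on the triangular lattice, that is, of site invasion percolation in which a step is extremal with probability $p$ and uniformly random otherwise. We prove that, with probability tending to one uniformly in $p$, the radius after $n$ steps is $\min\{n^{48/91},\,n^{1/2}(1-p)^{-5/72}\}$ up to a factor $n^{o(1)}$. Thus the mass dimension is $2$ for every $p<1$, and the growth law of invasion percolation is a transient lasting $(1-p)^{-91/36+o(1)}$ steps as $p\to1$. A noise that decreases as a power of time gives every dimension between $91/48$ and $2$. For $1/2<p<1$ the fractal is lost although the extremal steps keep returning to the percolation threshold.
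\end{abstract}
\maketitle

Priority queues are among the simplest mechanisms that produce the heavy tails seen in the timing of human activity. In the model of Barab\'asi \cite{Bar} each task in a list has an independent random priority. With probability $p$ the most urgent task is executed, and otherwise a uniformly chosen one is. Gabrielli and Caldarelli \cite{GC} observed that for two tasks and $p=1$ this is invasion percolation (IP) \cite{WW} on a line, and that $1-p$ plays the role of a temperature. They showed that at $p=1$ the critical behavior belongs to a transient, and their analysis gives a relaxation time of order $(1-p)^{-1}$ for $p<1$. On a line the invaded region is just an interval. In the plane it is, for $p=1$, the standard example of a self-organized fractal. In this paper we determine whether that fractal survives the noise, how long it lasts, and what growth law replaces it.

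We represent the triangular lattice as $\mathbb Z^2$ with edges in the directions $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. Distances are taken in the sup norm, and $B(z,r)$ is the box of center $z$ and radius $r$. Each site $v$ is a task with an independent cost $u_v$, uniform on $[0,1]$; low cost means high priority. The invaded region starts from $S_0=\{0\}$. The task list is its boundary $\partial S$, the set of sites outside $S$ with a neighbor in $S$. With probability $q_k$, step $k$ adds a uniformly chosen site of the list. Otherwise the step is \emph{extremal} and adds the site of the list with the lowest cost. The Barab\'asi rule is $q_k\equiv1-p$. More generally, we call the noise \emph{admissible} if $q_k$ is nonincreasing and $kq_k$ is nondecreasing. We study the radius $R_n=\max_{v\in S_n}|v|$.

For lists of fixed length the stationary state was found in \cite{Vaz,Ant}, and growing lists were related to IP on a tree in \cite{GCtree}. In the plane the two endpoints are understood. For $p=0$ one has the Eden model, which grows compactly \cite{Rich}. For $p=1$ the mass of the invaded region scales as that of a critical percolation cluster \cite{Zhang,Jarai}, whose dimension on the triangular lattice is $91/48$ \cite{LSW}. Gabrielli, Caldarelli and Pietronero \cite{GCP} studied a different noise, in which an element of the list is chosen with weight $e^{-u/T}$. By simulations and an approximate theory they found a finite correlation length for $T>0$, and a crossover to compact growth after roughly $T^{-2}$ steps. Their rule is a time change of first-passage percolation with independent weights. Under the Barab\'asi rule the selection depends on ranks in the whole list, and we know of no earlier rigorous determination of the growth exponent for any $0<p<1$.

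Here we obtain the whole crossover. Put
\begin{equation}
\Phi_n=\min\bigl\{n^{48/91},\;n^{1/2}q_n^{-5/72}\bigr\},
\label{Phi}
\end{equation}
where the second entry is infinite if $q_n=0$.

\stat{Theorem 1}{For every $\kappa>0$ there are $c>0$ and $n_0$ such that, for every admissible noise on the triangular lattice and all $n\ge n_0$,
\[
\mathbb P\bigl(n^{-\kappa}\Phi_n\le R_n\le n^{\kappa}\Phi_n\bigr)\ge1-n^{-c}.
\]}

Since $R_n$ is monotone and $\Phi_n\le\Phi_{2n}\le2\Phi_n$, the Borel--Cantelli lemma along powers of two gives $\log R_n/\log\Phi_n\to1$ almost surely. The mass dimension $D=\lim\log n/\log R_n$ is therefore
\begin{equation}
D=2\quad\text{for every fixed }p<1,\qquad
D=\max\Bigl\{\frac{91}{48},\frac{72}{36+5a}\Bigr\}\quad\text{for }q_k=k^{-a},\ 0\le a\le1 .
\end{equation}
The theorem is uniform in the noise, so $p$ may also tend to $1$ with $n$. The two entries of Eq.~(\ref{Phi}) meet at $n=(1-p)^{-91/36}$, where the radius is $(1-p)^{-4/3}$. This is the end of the fractal transient.

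One might expect the fractal to disappear because the noise keeps the dynamics away from the percolation threshold $1/2$. For $p>1/2$ this is not what happens.

\stat{Theorem 2}{Fix $1/2<p<1$ and $0<\kappa<3/14$. Let $G_n$ be the largest cost taken in an extremal step with index in $(n^{1-\kappa},n]$. Almost surely, for all large $n$,
\[
\tfrac12-n^{-3/14+\kappa}\le G_n\le\tfrac12+n^{-3/8+\kappa}.
\]}

The origin of Eq.~(\ref{Phi}) is easy to describe. A small noise $q$ opens a fraction of order $q$ of the sites that the invasion meets. The invaded region should then be no denser than percolation at $1/2+q$, whose density is $q^{5/36}$. This leads to the lower bound on $R_n$. The upper bound is harder. A site opened by the noise matters only after the extremal steps have explored what lies behind it. These explorations are completed at times determined by the whole list, and we have no control over those times. Our argument works for any pattern of them. It shows that a large radius forces too many steps into some window of time.

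We first put the dynamics in continuous time, stopping it at step $n$. We may assume $q_k>0$, because the case $q_k\equiv0$ follows by continuity at fixed $n$. Give each site an independent Poisson alarm of rate one. A site of the list is invaded when its alarm rings. While the invaded region is $S_{k-1}$, an extremal step occurs independently at rate $|\partial S_{k-1}|(1-q_k)/q_k$. The jump chain is our model, and the times $t_k$ of the steps satisfy
\begin{equation}
t_k-t_{k-1}=E_k\,\frac{q_k}{|\partial S_{k-1}|},
\label{hold}
\end{equation}
with independent exponential variables $E_k$ of mean one. Let $S(t)$ be the invaded region at time $t$. Let $\mathcal F_t$ be generated by all the costs, and by the alarms and steps up to time $t$.

A site is \emph{$x$-open} if $u_v\le x$, and \emph{$x$-closed} otherwise. An \emph{$x$-cluster} is a connected component of the $x$-open sites. Let $L(x)$ be the correlation length, and let $\pi_1(r)$ and $\pi_4(r)$ be the probabilities at $x=1/2$ of one open arm and of four alternating arms to distance $r$. We use the following known facts. The first four are collected in Sec.~2 of \cite{BKN}; see also \cite{Kes87,Nol}.

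\begin{itemize}
\item[(P1)] A rectangle of bounded aspect ratio and size at most $L(x)$ has an $x$-open crossing in a prescribed direction with probability at least $c>0$. The same holds for $x$-closed crossings.
\item[(P2)] For $x<1/2$, an $x$-open path joins a given site to distance $r$ with probability at most $Ce^{-cr/L(x)}$. The same holds for $x$-closed paths when $x>1/2$.
\item[(P3)] If $r\le\min\{L(x),L(x')\}$, an $x$-open arm to distance $r$ has probability comparable to $\pi_1(r)$. Four disjoint arms to distance $r$, alternately $x'$-open and $x$-closed, have probability at most $C\pi_4(r)$ \cite{DSV,GPS}.
\item[(P4)] $L(1/2\pm\delta)=\delta^{-4/3+o(1)}$, $\pi_1(r)=r^{-5/48+o(1)}$ and $\pi_4(r)=r^{-5/4+o(1)}$ \cite{LSW,SW}.
\item[(P5)] If $x\le1/2$ and $5s\le L(x)$, then with probability at least $c$, at least $V(s)=cs^2\pi_1(s)$ sites of a given square of side $s$ have $x$-open arms to distance $5s$. This is the standard second moment estimate \cite{Kes86,Ngu}, combined with (P3).
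\end{itemize}

Fix a small $\eta>0$, let $n$ be large, and put $N=2\lceil n^\eta\rceil$. We work with the lengths, times and levels
\begin{equation}
\ell_j=N^{4j},\qquad r_j=N^2\ell_j,\qquad \delta_j=N^{-3j}=\ell_j^{-3/4},\qquad x_j=\tfrac12-2\delta_j .
\end{equation}
A \emph{$j$-slot} is a time interval $(a\delta_j,(a+1)\delta_j]$ with $a$ a nonnegative integer. Slots are defined for all $j\in\mathbb Z$ and are nested. In the lemmas we assume $j\ge1$ and $\ell_j\le n$. Then (P4) gives $L(1/2\pm C\delta_j)=\ell_jn^{o(1)}$ for any fixed $C>0$.

For a $j$-slot $I$, a site is \emph{$I$-open} if its cost is at most $1/2+\delta_j$ or its alarm rings in $I$. These sites form a percolation of density at most $1/2+2\delta_j$. A connected set is \emph{$i$-long} if its diameter is at least $5r_i$. Two sets \emph{touch} if they intersect or are adjacent. A time $t<t_n$ is \emph{$j$-clearing} if the list contains no $x_j$-open site. At such a time $S(t)$ contains every $x_j$-cluster that it touches.

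An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$, uniformly in the noise. We may intersect polynomially many such events. Accordingly, the lemmas hold simultaneously for all scales, all slots starting before time $n$, and all boxes and paths meeting $B(0,2n)$. We begin with some a priori bounds.

\stat{Lemma 1}{The following hold w.o.p.

(a) $t_n\le N\sqrt n$, and every time interval of length $w\ge n^{-3/4}$ contains at most $13nw/q_n$ steps.

(b) For each integer $r\in[N^2,n]$, every extremal step taken when the radius is at least $r$ has cost at most $1/2+(r/N)^{-3/4}$.

(c) If the radius grows by more than $N\ell_j$ in a subinterval of a $j$-slot, that subinterval contains an extremal step of cost above $x_j$, and hence a $j$-clearing time.

(d) $|\partial S_k|\ge(1-2\bar q_k-o(1))k$ for $n^{1/4}\le k\le n$, where $\bar q_k=(q_1+\dots+q_k)/k$.

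(e) For $1\le i<j$, every square of side $Nr_i$ contains at least $V(r_i)$ sites of $i$-long $x_j$-clusters.}

\prf (a) W.o.p.\ each $E_k$ is at most $\log^2n$, and any $m\ge N$ consecutive ones have sum at least $m/2$. Both claims follow from Eq.~(\ref{hold}), since $c\sqrt k\le|\partial S_{k-1}|\le6k$ and $q_n\le q_k\le1$.

(b) Just before an extremal step of cost above $y=1/2+(r/N)^{-3/4}$, the whole list is $y$-closed. The list contains a circuit around the invaded region, of diameter at least $r$. Since $L(y)=(r/N)n^{o(1)}$, this is excluded w.o.p.\ by (P2).

(c) Join a farthest invaded site to the origin inside the invaded region, and stop just before entering the box of the old radius. This gives a path of diameter at least $N\ell_j$, all invaded during the subinterval. If no extremal cost exceeded $x_j$, each of its sites is $x_j$-open or rang in the slot. Such sites have density at most $1/2-\delta_j$, so (P2) excludes the path. The times just before an extremal step of cost above $x_j$ are $j$-clearing.

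(d) We adapt the counting argument of \cite{CCN}. The costs, in the order in which the sites join the list, are independent and uniform. Let $y=1/2+N^{-3/4}$. W.o.p.\ the number of $y$-open sites that have joined the list by step $k$ is $(1/2+o(1))(k+|\partial S_k|)$. There have been $(1-\bar q_k+o(1))k$ extremal steps. By (b), all but $O(N^4)=o(k)$ of them took $y$-open sites. Comparing the two counts gives the claim.

(e) The square contains $cN^2$ squares of side $r_i$ at mutual distance above $10r_i$. Apply (P5) to each of them independently. \eop

Next we bound the number of closed sites that must be opened to pass from one long set to another. Counting such sites through four-arm events is an idea from \cite{GPS,DLW}, and we need the following deterministic form of it.

Let $O\subset O^+$ be sets of sites such that all components of $O$ are finite, and let $X\subset O^+$. A site $z$ is \emph{$\rho$-important} if four disjoint paths, avoiding $z$, run from its neighbors to distance $\rho$ and lie alternately in $O^+$ and in the complement of $O$. For a finite connected $K\subset O^+$, let $A_0$ be the union of $K$ and the components of $O$ touching it. Let $A_{g+1}$ be the union of $A_g\cup(X\cap\partial A_g)$ and the components of $O$ touching that set.

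\stat{Lemma 2}{Let $K,K'\subset O^+$ be finite connected sets of diameter at least $3\rho$. Suppose that a path $\gamma\subset O\cup X$ from $K$ to $K'$ contains at most $m$ sites that lie in $X\setminus O$ and are $\rho$-important. Then $A_m$ touches $K'$.}

\prf Each $A_g$ is a finite connected subset of $O^+$, and $\partial A_g$ is disjoint from $O$. Suppose that $A_g$ does not touch $K'$. Then $K'$ lies in one component $H$ of the complement of $A_g\cup\partial A_g$. We have $\partial H\subset\partial A_g$, so $\partial H$ is a finite minimal set separating $A_g$ from $H$. In a planar triangulation such a set is a circuit, with $A_g$ and $H$ on opposite sides. It surrounds $K$ or $K'$, so its diameter is at least $3\rho$.

Let $z_g$ be the last site of $\gamma$ outside $H$. It lies on the circuit, hence in $X\setminus O$. The circuit gives two arms from $z_g$ outside $O$. On one side of it $A_g$ gives an arm in $O^+$, and on the other side the rest of $\gamma$ together with $K'$ gives another. Thus $z_g$ is $\rho$-important. Moreover $z_g\in A_{g+1}\setminus A_g$. If $A_m$ did not touch $K'$, the sites $z_0,\dots,z_m$ would be $m+1$ distinct sites of the stated kind. \eop

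We can now show that clearing times, wherever they fall, make the invaded region spread in all directions. Put $M=N^{17}$.

\stat{Lemma 3}{The following holds w.o.p. Let $1\le i<j$, let $\Lambda=B(z,N^5r_i)$, and let $I$ be a $j$-slot ending at time $s$. Suppose that $S(s)$ contains an $i$-long connected set of $I$-open sites meeting $\Lambda$, and that $[s,t]$ contains $M$ $j$-clearing times at mutual distance at least $\delta_i$. Then $S(t)$ contains every $i$-long $x_j$-cluster meeting $\Lambda$.}

\prf Fix $i,j,z,I$. We start with a static estimate. Let $X$ be a percolation of density $1-e^{-\delta_i}$, independent of $\mathcal F_s$. Let $O$ be the set of $x_j$-open sites, let $O^+$ be the union of $X$ and the $I$-open sites, and put $\rho=\ell_i/N$. The set $O\cup X$ has density at least $1/2+\delta_i/4$, and $O^+$ has density at most $1/2+2\delta_i$. The pair $(O,O^+)$ has the law of two level sets of the costs. By (P3), a given site is $\rho$-important with probability at most $C\pi_4(\rho)$, independently of its own state.

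Divide $B(z,2N^5r_i)$ into $4N^5$ horizontal strips of width $r_i$, and also into vertical ones. Inside each strip take $\lfloor N/3\rfloor$ parallel corridors of width $N\ell_i$, at mutual distance at least $N\ell_i$. By (P2), w.o.p.\ every corridor is crossed lengthwise by $O\cup X$. The expected number of $\rho$-important sites of $X$ in a corridor is at most
\begin{equation}
CN^8\ell_i^2\,\delta_i\,\pi_4(\ell_i/N)=N^{8+5/4}n^{o(1)}\le N^{10}/2 .
\end{equation}
These numbers are independent for the corridors of one strip. By Markov's inequality, w.o.p.\ each strip has a corridor in which the number is at most $N^{10}$. Choose a crossing of such a corridor in every strip. Their union is a connected subset of $O\cup X$ containing at most $m=N^{16}$ important sites of $X$. Any $i$-long connected set meeting $\Lambda$ traverses a strip, and so meets this union. Lemma 2 now shows that w.o.p., for every finite $i$-long connected $I$-open set $K$ meeting $\Lambda$, the set $A_m$ touches every $i$-long $x_j$-cluster meeting $\Lambda$. It therefore contains all these clusters.

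We now build $X$ from the alarms. Choose $K\subset S(s)$ as in the statement, in an $\mathcal F_s$-measurable way. Let $\sigma_0$ be the first $j$-clearing time not earlier than $s$, and $\sigma_{g+1}$ the first one not earlier than $\sigma_g+\delta_i$. These are stopping times, possibly infinite. For $g=0,\dots,m-1$, test each site of $\partial A_g$ that has not been tested before, and put it in $X$ if its alarm rings in $(\sigma_g,\sigma_g+\delta_i]$. This determines $A_{g+1}$. Use fresh independent coins if $\sigma_g=\infty$, if no $K$ exists, and for the sites that are never tested. Each site is tested at most once, so by the strong Markov property $X$ has the required law and is independent of $\mathcal F_s$.

Under the hypotheses $\sigma_m\le t$. We claim that $A_g\subset S(\sigma_g)$ for $g\le m$. This holds for $g=0$ because $\sigma_0$ is clearing. A site of $X\cap\partial A_g$ was tested at stage $g$, since otherwise it would already lie in $A_g$. When it rings it is invaded already or belongs to the list, so it is in $S(\sigma_{g+1})$. As $\sigma_{g+1}$ is clearing, the claim follows for $g+1$. Hence $A_m\subset S(t)$. \eop

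When the radius grows in one short burst there are too few clearing times for Lemma 3. In that case we use the fact that long clusters are massive; compare Prop.~3.6 of \cite{GPS}.

\stat{Lemma 4}{The following holds w.o.p. Let $j\ge3$ and let $I$ be a $j$-slot. For every $I$-open path of diameter at least $\ell_j$, at least $V(\ell_{j-2})$ sites within distance $\ell_j$ of the path belong to $x_j$-clusters touching it.}

\prf Put $\rho=\ell_{j-1}$ and $s=\ell_{j-2}$. Let $O$ be the $x_j$-open sites, called open in this proof, and let $X=O^+$ be the $I$-open sites. Call $z\in\rho\mathbb Z^2$ \emph{good} if

(i) $B(z,20\rho)$ contains no $\rho$-important site of $O^+\setminus O$, and

(ii) every open path of diameter at least $\rho$ in $B(z,20\rho)$ is joined to at least $V(s)$ sites by open paths in $B(z,30\rho)$.

\noindent By (P3), condition (i) fails with probability at most $C\rho^2\delta_j\pi_4(\rho)=N^{-3}n^{o(1)}$.

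A path as in (ii) crosses, in the short direction, one of boundedly many fixed rectangles $Q\subset B(z,20\rho)$ with sides $\rho/2$ and $40\rho$. Say the crossing is horizontal. Let $\gamma_1$ be the lowest open crossing of $Q$, and $\gamma_{g+1}$ the lowest one strictly above $\gamma_g$. Every open crossing meets some $\gamma_g$. By (P1) and the van den Berg--Kesten inequality, $\gamma_g$ exists with probability at most $(1-c)^g$.

Condition on $\gamma_1,\dots,\gamma_g$. In the infinite vertical slab containing $Q$, the sites above $\gamma_g$ are unconditioned. Resample the other sites of the slab independently. Take $cN^4$ columns of width $s$ in the slab, at distance at least $20s$ from each other and from its sides. In each column let $y$ be a highest site of $\gamma_g$, and consider the square of side $s$ in that column immediately above the height of $y$. By (P1), (P5) and the Harris inequality, with probability at least $c$ there is an open circuit around $y$ in $B(y,4s)\setminus B(y,2s)$, and $V(s)$ sites of the square have open arms to distance $5s$. These events are independent for different columns. The arms meet the circuit, and the circuit meets $\gamma_g$. Up to their first visit to $\gamma_g$, the resulting paths stay above it, where nothing was resampled. Thus $\gamma_g$ is joined to $V(s)$ sites in the original configuration, except with conditional probability $(1-c)^{cN^4}$. Summing over $g$ and $Q$, condition (ii) fails with probability $o(1)$.

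Goodness has finite range of dependence on $\rho\mathbb Z^2$ and probability tending to one. By the Peierls argument, w.o.p.\ every path of diameter at least $\ell_j=N^4\rho$ visits $B(z,\rho)$ for some good $z$. Take a piece $\gamma$ of the given $I$-open path that starts in $B(z,\rho)$ and stops on reaching distance $15\rho$ from $z$. Let $K$ be its part before reaching distance $4\rho$, and $K'$ its part after the last visit to distance $12\rho$, endpoints included. By (i) and Lemma 2 with $m=0$, one $x_j$-cluster touches both $K$ and $K'$. Condition (ii) applies to a path in this cluster. \eop

We come to the main step. Write $Y\lesssim Z$ if $Y\le n^{C\sqrt\eta}Z$ for large $n$, with an absolute constant $C$.

\stat{Proposition}{Fix $\kappa>0$, and let $\eta$ be small enough in terms of $\kappa$. Let $R$ be an integer with $n^{1/2+\kappa/2}\le R\le n$. W.o.p., if $R_n\ge2R$, there is a time interval of length $w\ge R^{-3/4}$ in which the number of steps is
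\begin{equation}
\gtrsim R^2\min\{w,1\}^{5/36}.
\label{window}
\end{equation}}

\prf We argue deterministically on the events of Lemmas 1, 3 and 4. Consider only the $R$ unit increments that take the radius from $R$ to $2R$. For $j\ge2$, call a $j$-slot \emph{fast} if it contains more than $2N\ell_j$ of them. This requires $2N\ell_j<R$, and so $j\le1/\eta$ and $\delta_j\ge R^{-3/4}$.

A fast $j$-slot $I$ contains a $j$-clearing time, by Lemma 1(c). Let $R_I$ be the larger of $R$ and the radius at the start of $I$. As in the proof of Lemma 1(c), a path of diameter at least $2N\ell_j$ outside $B(0,R_I)$ is invaded during $I$. By Lemma 1(b) with $r=N\ell_j$, all sites outside $B(0,R_I)$ that are invaded during $I$ are $I$-open.

\emph{Choice of a length scale.} The \emph{type} of an increment is the largest $j\ge2$ for which its $j$-slot is fast, or $1$ if there is none. An increment of type $j$ lies in a $(j+1)$-slot that is not fast. Hence a $j$-slot contains at most
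\begin{equation}
N^3\cdot2N\ell_{j+1}=2N^8\ell_j
\label{perslot}
\end{equation}
increments of type $j$. Since $t_n\le N\sqrt n$, the number of increments of type $1$ is $\lesssim\sqrt n$, which is less than $R/2$ for small $\eta$. So some type $j\ge2$ has at least $\eta R/2$ increments. Fix this $j$, and let $\mu(W)$ count its increments in a time interval $W$. Every $j$-slot with $\mu>0$ is fast.

\emph{Choice of a time window.} Put $b=\lceil\eta^{-1/2}\rceil$. Start from the first slot of index $-\lceil1/\eta\rceil$, which contains all the steps. Suppose that the current slot $W$ has index $h$. If $h+b<j$ and $W$ contains an $(h+b)$-slot of mass at least $N^{-22}\mu(W)$, move to that slot. Otherwise stop. There are at most $2/\sqrt\eta$ moves, so the final slot $W$, of index $h<j$, satisfies
\begin{equation}
\mu(W)\gtrsim R .
\label{mass}
\end{equation}

\emph{First case: $h+b\ge j$.} Then $W$ consists of at most $N^{3b}$ $j$-slots, and Eqs.~(\ref{perslot}) and (\ref{mass}) give $\ell_j\gtrsim R$. In particular $j\ge3$. Take any fast $j$-slot $I$. When the radius reaches $R_I+N\ell_j$, the invaded region contains an $I$-open path of diameter at least $\ell_j$ outside $B(0,R_I+2\ell_j)$. The radius then grows by more than $N\ell_j$ within $I$, so a $j$-clearing time follows within $I$. By that time the $V(\ell_{j-2})$ sites given by Lemma 4 are invaded. They lie outside $B(0,R_I)$, so none was invaded before $I$. Their number is
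\[
\gtrsim\ell_j^{91/48}=\ell_j^2\,\delta_j^{5/36}\gtrsim R^2\delta_j^{5/36},
\]
which is Eq.~(\ref{window}) with $w=\delta_j$.

\emph{Second case: $h+b<j$.} Every $(h+b)$-slot in $W$ now has mass below $N^{-22}\mu(W)$. Cut $W$ into three consecutive parts, each a union of $(h+b)$-slots and each of mass at least $\mu(W)/4$. Each part contains at least $N^{21}$ $(h+b)$-slots of positive mass. By this and Eq.~(\ref{perslot}), each part contains at least
\[
F=\max\bigl\{N^{21},\ \mu(W)/(N^9\ell_j)\bigr\}
\]
fast $j$-slots. We use the first part to reach an empty box, the second to spread across it, and the third to fill it.

Let $I$ be the last fast $j$-slot of the first part, and let $z$ be a site of the long $I$-open path invaded during $I$ outside $B(0,R_I)$. Put
\[
r=FN^{-20}r_{j-1}=FN^{-22}\ell_j .
\]
Then $r\ge Nr_{j-1}$, and $r\gtrsim R$ by Eq.~(\ref{mass}). The earlier fast slots show that $R_I$ exceeds the radius at the start of $W$ by at least $2(F-1)N\ell_j>r$. So no site of $B(z,r)$ was invaded at the start of $W$.

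Say that a box is \emph{$i$-covered} if all $i$-long $x_j$-clusters meeting it have been invaded. An $x_j$-cluster is $I'$-open for every $j$-slot $I'$. Lemma 1(e) and Lemma 3, applied around every site of the box to be covered, therefore give two rules.

\begin{itemize}
\item If $1\le i<j$, $r'\ge Nr_i$ and $B(z,r')$ is $i$-covered, then $B(z,r'+Nr_i)$ becomes $i$-covered.
\item If $1\le i<j-1$, $r'\ge Nr_{i+1}=N^5r_i$ and $B(z,r')$ is $(i+1)$-covered, then it becomes $i$-covered.
\end{itemize}

\noindent Each application starts at the end of a $j$-slot and uses $M$ $j$-clearing times at mutual distance at least $\delta_i$. Since $\delta_j\le\delta_i$, successive applications can use consecutive groups of $M$ times from one such sequence.

The second part of $W$ contains at least $F/(2N^3)$ $j$-clearing times at mutual distance at least $\delta_{j-1}$. This is enough for $\lceil F/N^{21}\rceil$ applications with $i=j-1$. Apply Lemma 3 once to the path through $z$, and then use the first rule repeatedly. By the end of the second part, $B(z,r)$ is $(j-1)$-covered.

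The third part contains at least $N^{21}/2\ge jM$ $j$-clearing times at mutual distance at least $\delta_{h+b}$. Use the second rule to lower the index one unit at a time, from $j-1$ to $i=\max\{h+b,1\}$. By the end of $W$, the box $B(z,r)$ is $i$-covered. By Lemma 1(e), the number of its sites invaded during $W$ is at least
\[
c\Bigl(\frac r{Nr_i}\Bigr)^2V(r_i)\gtrsim R^2\ell_i^{-5/48}=R^2\delta_i^{5/36}\gtrsim R^2\min\{\delta_h,1\}^{5/36}.
\]
This is Eq.~(\ref{window}) with $w=\delta_h\ge\delta_j$. \eop

\noindent{\it Proof of Theorem 1.} We may assume $\kappa<1/4$. For the upper bound, take $R=\lfloor n^\kappa\Phi_n/2\rfloor$ and suppose that $R_n\ge2R$. Let $w$ be given by the Proposition, and put $w'=\min\{w,1\}$. There are $n$ steps in all, so Lemma 1(a) gives
\begin{equation}
R^2w'^{\,5/36}\lesssim n\min\{1,w'/q_n\}\le n\min\{1,(w'/q_n)^{5/36}\}.
\end{equation}
The second entry of the last minimum gives $R^2\lesssim nq_n^{-5/36}$. The first, together with $w'\ge R^{-3/4}$, gives $R^{91/48}\lesssim n$. Thus $R\lesssim\Phi_n$, which is false for small $\eta$. We conclude that, for every $\kappa>0$,
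\begin{equation}
R_n\le n^\kappa\Phi_n\qquad\text{w.o.p.}
\label{upper}
\end{equation}

For the lower bound, take $\eta<\kappa/10$. For each power of two $r\le n^{-\kappa}\Phi_n$, let $Y_r$ count the sites $v\in S_n$ with $2r<|v|\le4r$. If $R_n<n^{-\kappa}\Phi_n$, these $O(\log n)$ numbers have sum at least $n-O(1)$. For $r\le n^{1/2-\kappa/4}$ we have $Y_r\le Cn^{1-\kappa/2}$.

Fix a larger $r$. We may assume that the radius reaches $r$, since otherwise $Y_r=0$. Let $k\ge n^{1/4}$ be the step at which it does. By Eq.~(\ref{upper}), applied with exponent $\eta$ at all steps in $[n^{1/4},n]$, we have $r^2q_k^{5/36}\le N^2k$ w.o.p. Admissibility gives $q_k\le q_nn/k$, so also $r^2q_k^{5/36}\le n^{1-2\kappa}\,n/k$. The geometric mean of these two bounds is
\begin{equation}
r^2q_k^{5/36}\le Nn^{1-\kappa}.
\end{equation}
In particular $q_k\le n^{-\kappa}$. For $k\le k'\le n$, admissibility now gives $\bar q_{k'}\le q_{k'}(1+\log k')=o(1)$, and so $|\partial S_{k'}|\ge k'/2$ by Lemma 1(d). By Eq.~(\ref{hold}), w.o.p.
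\[
t_n-t_k\le Nq_k\le T_r:=N\bigl(Nn^{1-\kappa}/r^2\bigr)^{36/5}.
\]

Each site counted by $Y_r$ is joined to distance $r$ by sites of $S_n$ outside $B(0,r)$, all invaded after step $k$. By Lemma 1(b), each of those has cost at most $1/2+(r/N)^{-3/4}$ or rings in $(t_k,t_k+T_r]$. The time $t_k$ is a stopping time, if we set $k=n$ when radius $r$ is not reached. So the sites with this property form a percolation of density at most $1/2+\varepsilon$, where $\varepsilon=(r/N)^{-3/4}+T_r=o(1)$. By (P3) and (P4), it has an arm to distance $r$ with probability at most $n^{o(1)}(r^{-5/48}+\varepsilon^{5/36})$. Hence w.o.p.\ $Y_r$ is bounded by a variable with mean at most
\[
n^{o(1)}\bigl(N^{5/48}r^{91/48}+r^2T_r^{5/36}\bigr)\le N^2n^{1-\kappa}.
\]
Summing over $r$ and using Markov's inequality, we get $\mathbb P(R_n<n^{-\kappa}\Phi_n)\le n^{-\kappa/2}$ for large $n$. \eop

The same estimates show that the dynamics keeps returning to the threshold.

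\medskip\noindent{\it Proof of Theorem 2.} Take $\eta$ small in terms of $\kappa$, and put $k=\lfloor n^{1-\kappa}\rfloor$. All statements below hold w.o.p., so the Borel--Cantelli lemma applies. Since $R_k\ge\sqrt k/3$, Lemma 1(b) gives the upper bound on $G_n$.

By Eq.~(\ref{upper}) we have $R_k\le n^{1/2-\kappa/4}$, whereas $R_n\ge\sqrt n/3$. As $p>1/2$, Lemma 1(d) and Eq.~(\ref{hold}) give $t_n-t_k\le N$. Let $j$ be the smallest index with $2\delta_j\le n^{-3/14+\kappa}$. If $G_n\le x_j$, then Lemma 1(c), applied to each $j$-slot meeting $(t_k,t_n]$, gives
\[
R_n-R_k\le(N/\delta_j+2)N\ell_j\le3N^2\delta_j^{-7/3}\le CN^9n^{1/2-7\kappa/3}=o(\sqrt n).
\]
This is a contradiction, so $G_n>x_j\ge1/2-n^{-3/14+\kappa}$. \eop

In this paper we have followed the Barab\'asi dynamics on the triangular lattice from its fractal transient into its asymptotic regime. The extremal limit is singular, as it is for two tasks: the mass dimension is $91/48$ at $p=1$ and $2$ for all $p<1$. The transient is much longer than on the line, with exponent $91/36$ in place of $1$, and for $p>1/2$ the return of the extremal steps to the threshold outlives it. Our estimates hold up to factors $n^{o(1)}$. They detect the factor $(1-p)^{-5/72}$ when $1-p$ is a negative power of $n$, but they give neither a limiting density nor a limit shape at fixed $p$. These two questions, and the extension to higher dimensions, are left open.

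\begin{thebibliography}{99}
\bibitem{Bar} A.-L. Barab\'asi, Nature {\bf 435}, 207 (2005).
\bibitem{GC} A. Gabrielli and G. Caldarelli, Phys. Rev. Lett. {\bf 98}, 208701 (2007); arXiv:physics/0702110.
\bibitem{WW} D. Wilkinson and J. F. Willemsen, J. Phys. A {\bf 16}, 3365 (1983).
\bibitem{Vaz} A. V\'azquez, Phys. Rev. Lett. {\bf 95}, 248701 (2005).
\bibitem{Ant} C. Anteneodo, Phys. Rev. E {\bf 80}, 041131 (2009); arXiv:0907.4687.
\bibitem{GCtree} A. Gabrielli and G. Caldarelli, {\em Barab\'asi queueing model and invasion percolation on a tree}, arXiv:0807.1426.
\bibitem{Rich} D. Richardson, Proc. Cambridge Philos. Soc. {\bf 74}, 515 (1973).
\bibitem{Zhang} Y. Zhang, Commun. Math. Phys. {\bf 167}, 237 (1995).
\bibitem{Jarai} A. A. J\'arai, Commun. Math. Phys. {\bf 236}, 311 (2003).
\bibitem{LSW} G. F. Lawler, O. Schramm and W. Werner, Electron. J. Probab. {\bf 7}, no.~2 (2002).
\bibitem{GCP} A. Gabrielli, G. Caldarelli and L. Pietronero, Phys. Rev. E {\bf 62}, 7638 (2000); arXiv:cond-mat/9910425.
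\bibitem{BKN} J. van den Berg, D. Kiss and P. Nolin, {\em Two-dimensional volume-frozen percolation: deconcentration and prevalence of mesoscopic clusters}, Ann. Sci. \'Ec. Norm. Sup\'er. {\bf 51}, 1017 (2018); arXiv:1512.05335.
\bibitem{Kes87} H. Kesten, Commun. Math. Phys. {\bf 109}, 109 (1987).
\bibitem{Nol} P. Nolin, Electron. J. Probab. {\bf 13}, 1562 (2008).
\bibitem{DSV} M. Damron, A. Sapozhnikov and B. V\'agv\"olgyi, Ann. Probab. {\bf 37}, 2297 (2009); arXiv:0806.2425.
\bibitem{GPS} C. Garban, G. Pete and O. Schramm, {\em The scaling limits of the minimal spanning tree and invasion percolation in the plane}, Ann. Probab. {\bf 46}, 3501 (2018); arXiv:1309.0269.
\bibitem{SW} S. Smirnov and W. Werner, Math. Res. Lett. {\bf 8}, 729 (2001).
\bibitem{Kes86} H. Kesten, Probab. Theory Relat. Fields {\bf 73}, 369 (1986).
\bibitem{Ngu} B. G. Nguyen, J. Stat. Phys. {\bf 50}, 715 (1988).
\bibitem{CCN} J. T. Chayes, L. Chayes and C. M. Newman, Commun. Math. Phys. {\bf 101}, 383 (1985).
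\bibitem{DLW} M. Damron, W.-K. Lam and X. Wang, Ann. Probab. {\bf 45}, 2941 (2017).
\end{thebibliography}
\end{document}
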